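# The Exact Approximability of Rank-based Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based loss weights the individual losses of a model according to their ranks. It is convex when the weights increase with the rank, but the weights used for robustness or human alignment do not. We ask how closely its global minimum can be approximated in polynomial time for a given weight spectrum. For regularized linear classification with the hinge or logistic loss, we determine the exact approximation threshold of every spectrum. An approximation scheme exists only in the convex case, unless P = NP. For the hinge loss, the threshold is the largest ratio between the concave envelope of the cumulative weights and the cumulative weights themselves. It is attained by running the pool adjacent violators algorithm once, on the weights, and solving one convex problem. The worst KKT point obeys the same formula with the weights sorted instead of pooled, and can be unboundedly worse. The threshold also depends on the individual loss: the expected minimum of $k$ losses admits no constant factor for the hinge or logistic loss, but has threshold exactly $e^{k-1}/k$ for the exponential loss.

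## 1 Introduction

Weighting training losses by rank lets a learner emphasize difficult samples, discount outliers, or imitate the way people weight extreme outcomes. For a linear classifier with data matrix $X\in\mathbb R^{n\times d}$ and labels $y\in\{\pm1\}^n$, these goals lead to the problem

$$
F^*=\min_{w\in\mathbb R^d}\ F(w):=\Omega(Dw)+g(w),\qquad \Omega(z)=\sum_{i=1}^n\sigma_i\, l(z_{[i]}). \tag{1}
$$

Here $D=-\operatorname{diag}(y)X$, and $z_{[1]}\le\dots\le z_{[n]}$ are the sorted entries of $z$. The individual loss $l$ is convex and nondecreasing, the weights $\sigma_i$ are nonnegative, and $g$ is a regularizer.

Xiao, Ge, Jiang and Yan [1] treat all such weights with one alternating direction method of multipliers (ADMM). They observe that the pool adjacent violators algorithm (PAVA) computes the proximal map of $\Omega$ exactly, even when $\Omega$ is nonconvex. Consequently, their guarantee of reaching an approximate KKT point reads the same however the weights are ordered. This raises a question:

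*What does a given departure from monotone weights cost, measured by the best approximation to $F^*$ available in polynomial time?*

**Related work.** Algorithms for (1) either assume nondecreasing weights [2, 3] or seek stationary points [1, 4, 5]. For rank regression, Černý et al. [6] handle arbitrary coefficients by enumerating $O(n^{2d})$ cells, and Tu et al. [7] study non-monotone scores under a statistical model.

The closest complexity result is due to Baak et al. [8]. They show that ordered weighted averages cannot be approximately minimized over polytopes, using weights that vanish on the largest costs. The hardness of learning halfspaces with noise [9, 10] has a similar consequence for (1). These results concern objectives that discard the largest losses altogether. We know of no earlier determination of a finite threshold for a nonconvex case of (1).

Several of our ingredients have precedents.

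- Passing to the concave envelope of cumulative weights goes back to Halperin [11], and is used in distributionally robust optimization [12, 13]. Ratios of cumulative weights appear in the approximation bounds of [14].
- Guessing a coarse version of the optimal sorted cost vector is a technique of [15, 16]. Relaxation by majorization appears in [17, 18].
- Our reduction follows the principle that a gap created by symmetrization yields hardness, as in Vondrák's work on submodular maximization [19]. It encodes labels by points of a simplex, as in [20], and uses the standard decoding of large coordinates.

**Our Contributions.** We show that the obstacle to solving (1) is exactly the increase in $\Omega$ that averaging the entries of $z$ can cause. In detail:

1) We characterize the approximation threshold for every spectrum under the hinge and logistic losses, with a matching algorithm and NP-hardness proof. The exponential loss is covered under a growth condition.
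2) For the hinge loss, we obtain the threshold in closed form and show that applying the PAVA to the weights is an optimal algorithm.
3) For the hinge loss with $\ell_2$ regularization, we determine the exact worst-case ratio of KKT points.
4) We evaluate these constants for concrete risks, including a human-aligned risk with threshold $(3+2\sqrt2)/4$.

All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Rank-Based Loss and Its Distortion

A *spectrum* is a nonnegative function $\sigma$ on $[0,1]$ with integral one. It need not be monotone. It defines weights for every $n$, and a *distortion* $\psi$, by

$$
\sigma_i=\int_{(i-1)/n}^{i/n}\sigma(t)\,dt,\qquad \psi(u)=\int_{1-u}^1\sigma(t)\,dt.
$$

Thus $\psi(k/n)$ is the total weight of the $k$ largest losses, and $\Omega$ is defined on vectors of every length.

For a nonnegative random variable $L$, put $R(L)=\int_0^\infty\psi(\mathbb P(L>s))\,ds$. If $I$ is a uniformly random index, then

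$$
\Omega(z)=R(l(z_I))=\int_0^\infty\psi\Big(\tfrac1n\#\{i:l(z_i)>s\}\Big)\,ds. \tag{2}
$$

In particular, $\Omega$ is symmetric and nondecreasing in each entry, and

$$
\Omega(z)\ge\psi(u)\,l(a)\quad\text{if at least a fraction } u \text{ of the entries are at least } a. \tag{3}
$$

Scaling by $t\ge0$ preserves the order of the entries, so $t\mapsto\Omega(tz)$ is convex on $[0,\infty)$.

The following assumption holds throughout.

**Assumption 1.** The loss $l$ is the hinge loss $[1+z]_+$, the logistic loss $\log(1+e^z)$, or the exponential loss $e^z$. The regularizer is $g(w)=\mu\|w\|_p^p$, with $p\in\{1,2\}$ and rational $\mu>0$. The number $\psi(k/n)$ can be computed to $b$ bits in time polynomial in $n$ and $b$.

The spectrum, loss and regularizer are fixed, and the input is a rational matrix $D$. A factor $\alpha\ge1$ is *achievable* if a polynomial-time algorithm always finds $w$ with $F(w)\le\alpha F^*$. It is *hard* if, for some constant $a>0$, distinguishing $F^*\le a$ from $F^*>\alpha a$ is NP-hard. The problem has *threshold* $\alpha^*\in[1,\infty]$ if every factor above $\alpha^*$ is achievable and every factor below it is hard.

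### 2.2 Pooling, Sorting and Averaging

Let $\hat\psi$ be the least concave majorant of $\psi$. Let $\psi^\uparrow(u)=\sup_{|A|=u}\int_A\sigma$, which is the distortion of the nondecreasing rearrangement of $\sigma$. Reading a positive number divided by zero as $\infty$, define

$$
\kappa=\sup_{0<u\le1}\frac{\hat\psi(u)}{\psi(u)},\qquad
\kappa^\uparrow=\sup_{0<u\le1}\frac{\psi^\uparrow(u)}{\psi(u)}.
$$

Since $\psi^\uparrow$ is a concave majorant of $\psi$, we have $1\le\kappa\le\kappa^\uparrow$. Moreover, $\kappa=1$ exactly when $\sigma$ is nondecreasing outside a null set.

The third constant also involves $l$ and $p$. Let $\mathcal B_m$ be the set of $m\times m$ doubly stochastic matrices, and define

$$
\Gamma=\sup_{m\ge1,\ z\in\mathbb R^m,\ P\in\mathcal B_m,\ c>0}\
\frac{\min_{t\ge0}\{\Omega(tPz)+ct^p\}}{\Omega(z)+c}. \tag{4}
$$

The denominator is the objective of a model with scores $z$ and regularization cost $c$. The numerator is its objective after the scores have been averaged by $P$ and the model has been optimally rescaled. Taking $z=0$ and $c\to0$ shows that $\Gamma\ge1$.

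## 3 Approximation Algorithms

### 3.1 Applying the PAVA to the Weights

**Algorithm 1** (Weight pooling)

1. Place each $\sigma_i$ in its own block.
2. While some block has a larger mean than the next block, merge the two.
3. Let $\hat\sigma_i$ be the mean of the block containing $i$, and set $\hat\Omega(z)=\sum_i\hat\sigma_i l(z_{[i]})$.
4. Return a minimizer $\hat w$ of the convex function $\hat\Omega(Dw)+g(w)$.

**Proposition 1.** *We have $F(\hat w)\le\kappa F^*$ and $\Gamma\le\kappa$. For the hinge loss, Algorithm 1 with step 4 solved approximately achieves every factor above $\kappa$ in polynomial time.*

This bound is elementary. Section 4 shows that, for the hinge loss, no polynomial-time algorithm improves on it for any spectrum unless P = NP.

### 3.2 Searching over Score Profiles

For a curved loss, $\Gamma$ can be much smaller than $\kappa$. To achieve it, we guess the sorted optimal scores and relax the unknown permutation to a doubly stochastic matrix. The next condition keeps the number of guesses polynomial.

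**Assumption 2.** There is a constant $C\ge1$ such that $\psi(u)\ge u^C/C$ on $[0,1]$.

It holds whenever $\kappa<\infty$, because then $\psi(u)\ge\hat\psi(u)/\kappa\ge u/\kappa$.

Put $\Delta=1+\max_i\sum_j|D_{ij}|$ and $\nu_0=\min\{1/4,\ \mu(2\Delta)^{-p}\}$. If $\|w\|_\infty\le1/(2\Delta)$, then $\Omega(Dw)\ge l(-1/2)\ge1/4$. Otherwise $g(w)\ge\nu_0$. Hence

$$
\nu_0\le F^*\le F(0)=l(0)\le1. \tag{5}
$$

**Algorithm 2** (Profile search, with rational $0<\epsilon\le1/2$)

1. Partition $\{1,\dots,n\}$ into $O(\epsilon^{-1}\log 2n)$ intervals, on each of which $\psi(k/n)$ varies by a factor of at most $1+\epsilon$.
2. For each $\nu\in\{1,\frac12,\frac14,\dots\}$ with $\nu\ge\nu_0$, carry out steps 3–5.
3. Set $\ell_j=\epsilon\nu(1+\epsilon)^j$, and let $N$ be the first index with $\ell_N\ge Cn^C\nu$. For $0\le j\le N$, choose a rational $\zeta_j$ with $\ell_j<l(\zeta_j)<\ell_{j+1}$.
4. A *profile* is a nonincreasing vector $\bar z\in\{\zeta_0,\dots,\zeta_N\}^n$ that is constant on each interval. For each profile, solve
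$$
\min_{w,P}\ g(w)\qquad\text{s.t.}\quad Dw\le P\bar z,\quad P\in\mathcal B_n. \tag{6}
$$
5. For each solution $w$, minimize $F(tw)$ over $t\ge0$ to additive error $\epsilon\nu_0/2$, and record $tw$.
6. Return the best of $0$ and the recorded points, up to additive error $\epsilon\nu_0/2$.

**Theorem 1.** *Under Assumption 2, Algorithm 2 returns $w$ with $F(w)\le(1+\epsilon)^6\,\Gamma F^*$. Its running time is $(n/\epsilon)^{O(1/\epsilon)}$ times a polynomial in the input length.*

### 3.3 The Quality of KKT Points

As in [1], we call $w$ a *KKT point* if some $\lambda$ satisfies

$$
-\lambda\in\partial\Omega(Dw),\qquad D^\top\lambda\in\partial g(w),
$$

where $\partial$ denotes the Clarke subdifferential. This condition also gives a global guarantee, with sorting in place of pooling.

**Theorem 2.** *Every KKT point satisfies $F(w)\le\kappa^\uparrow F^*$. For the hinge loss with $p=2$, this is tight for every spectrum: for each $\alpha<\kappa^\uparrow$, some real matrix $D$ with two columns has a KKT point $w$ that is a strict local minimizer and satisfies $F(w)>\alpha F^*$.*

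## 4 Hardness and the Exact Threshold

We now show that every averaging in (4) can be forced on a polynomial-time algorithm. We use the following consequence of the PCP theorem and parallel repetition [21, 22].

**Label Cover.** An instance consists of a bipartite graph with edges $E\subseteq V\times V'$ and maps $\pi_e:[q]\to[q]$, where $[q]=\{1,\dots,q\}$. A labeling $(a_v)$ *satisfies* $e=(v,v')$ if $\pi_e(a_v)=a_{v'}$. For every $s_0>0$, there is a constant $q$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $s_0$ of the edges.

**Lemma 1.** *Suppose $\psi>0$ on $(0,1]$. Fix $\epsilon>0$, a rational $z\in\mathbb R^m$ and a rational $P\in\mathcal B_m$. For a suitable $s_0$, a Label Cover instance can be transformed in polynomial time into a rational matrix $D$, with a distinguished coordinate $x_0$, such that:*

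- *In the YES case, some $0/1$ vector $x$ with $x_0=1$ satisfies $\Omega(Dx)\le\Omega(z)+\epsilon$.*
- *In the NO case, every real vector $x$ satisfies*
$$
\Omega(Dx)\ge\min\{l(0),\ \Omega(tPz)-\epsilon\},\qquad t=\max\{x_0,0\}.
$$

The reduction gives each vertex one variable per label. A typical sample picks a row $i$ of $P$ and gives each label an independent coefficient, equal to $z_j$ with probability $P_{ij}$. A model that commits to one label has scores distributed like the entries of $z$. In the NO case, a useful model must spread its mass over many labels at most vertices, so its scores concentrate around the entries of $tPz$.

**Theorem 3.** *For every spectrum, every factor $1\le\alpha<\Gamma$ is hard.*

Combining the two directions and evaluating (4) gives the main result.

**Theorem 4.** *For the hinge and logistic losses, problem (1) has threshold $\Gamma$ for every spectrum. The same holds for the exponential loss under Assumption 2. Moreover:*

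*(a) For each of the three losses, $\Gamma=1$ if and only if $\sigma$ is nondecreasing outside a null set.*

*(b) For the hinge loss, $\Gamma=\kappa$.*

*(c) For the logistic loss and $2<\kappa\le\infty$,*
$$
\frac{\log2}{H(1/\kappa)}\le\Gamma\le\kappa,\qquad H(r)=-r\log r-(1-r)\log(1-r).
$$
*In particular, $\Gamma$ is finite exactly when $\kappa$ is.*

*(d) For the exponential loss and $\psi(u)=u^k$ with an integer $k\ge2$, we have $\Gamma=e^{k-1}/k$.*

For the hinge loss with $1<\kappa<\infty$, the proofs give a concrete form of the hardness. It is NP-hard to distinguish data with $F^*\le1/\kappa+\epsilon$ from data on which no model improves on the value $F(0)=1$ by more than $\epsilon$.

## 5 Examples

Table 1 compares the threshold with the worst-case ratio of KKT points.

*Table 1: Exact constants for the hinge loss with $\ell_2$ regularization.*

| Risk | Spectrum $\sigma(t)$ | Threshold $\kappa$ | KKT ratio $\kappa^\uparrow$ |
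|---|---|---|---|
| Spectral | nondecreasing | $1$ | $1$ |
| Human-aligned | $12(t-\frac12)^2$ | $\frac{3+2\sqrt2}{4}\approx1.457$ | $1+\frac{\sqrt3}{2}\approx1.866$ |
| Soft trimming | $1/(2\sqrt t)$ | $2$ | $\infty$ |
| Minimum of $k\ge2$ | $k(1-t)^{k-1}$ | $\infty$ | $\infty$ |
| Ranked range | uniform on $[t_1,t_2]$, $t_2<1$ | $\infty$ | $\infty$ |

### 5.1 Human-Aligned Risk

The polynomial spectra of [5], with $0\le a\le1$ and $0\le b<1$, are

$$
\sigma(t)=\frac{3-3b}{a^2-a+1}\big(3t^2-2(a+1)t+a\big)+1.
$$

None is monotone, and each is positive at $t=1$, so $1<\kappa<\infty$. For all three losses, each of these risks therefore admits a constant factor but no approximation scheme, unless P = NP.

For $a=1/2$ and $b=0$, we have $\psi(u)=4u^3-6u^2+3u$. This function is concave on $[0,1/2]$, and

$$
\tfrac{1+3u}{4}-\psi(u)=4\big(u-\tfrac14\big)^2(1-u).
$$

Hence $\hat\psi$ equals $\psi$ on $[0,1/4]$ and $(1+3u)/4$ on $[1/4,1]$. Also $\psi^\uparrow(u)=1-(1-u)^3$. The ratios defining $\kappa$ and $\kappa^\uparrow$ peak at $u=1/\sqrt2$ and $u=(3-\sqrt3)/2$ respectively, which gives the entries in Table 1.

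### 5.2 Risks That Discount Large Losses

For soft trimming, $\psi(u)=1-\sqrt{1-u}$, $\hat\psi(u)=u$ and $\psi^\uparrow(u)=\sqrt u$. The pooled weights are uniform. Minimizing the ordinary average hinge loss is thus an optimal approximation algorithm, although strict local minimizers of the intended objective can be worse than the optimum by any factor.

For $\psi(u)=u^k$, the risk is the expected minimum of $k$ losses drawn independently from the sample, a selection rule studied in [23]. No constant factor is achievable for the hinge or logistic loss unless P = NP. For the exponential loss the threshold is finite, and it equals $e/2$ when $k=2$.

## 6 Conclusion

For the hinge and logistic losses, the approximation threshold of a rank-based loss is the largest relative increase caused by averaging the scores, after rescaling. For the hinge loss, pooling the weights attains this threshold, while sorting them describes the worst KKT point.

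The results have some limitations. For the logistic loss, we have an exact variational formula and explicit bounds, but no closed form. Algorithm 2 is not intended for practical use. The hard instances have features that grow with the instance size, and Theorem 2 does not predict which KKT point the ADMM reaches from a particular start. Finally, we do not treat weights that also depend on a reference value, such as the two-sided prospect-theoretic weights in [1].

# Appendix

## A Proofs

### A.1 Proofs for the Algorithms in Section 3

#### A.1.1 Proof of Proposition 1

The PAVA returns the slopes of the greatest convex minorant of the cumulative sums of its input [24, Chapter 1]. Equivalently, $k\mapsto\sum_{i>n-k}\hat\sigma_i$ is the least concave majorant of $k\mapsto\psi(k/n)$ on $\{0,\dots,n\}$. It therefore lies between $\psi(k/n)$ and $\hat\psi(k/n)$. Applying (2) to both weight vectors gives

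$$
\Omega\le\hat\Omega\le\kappa\,\Omega.
$$

For a minimizer $w^*$ of $F$, it follows that

$$
F(\hat w)\le\hat\Omega(D\hat w)+g(\hat w)\le\hat\Omega(Dw^*)+g(w^*)\le\kappa F^*.
$$

The function $\hat\Omega$ is convex and symmetric, and every $P\in\mathcal B_m$ is a convex combination of permutation matrices. Hence

$$
\Omega(Pz)\le\hat\Omega(Pz)\le\hat\Omega(z)\le\kappa\,\Omega(z).
$$

Taking $t=1$ in (4) gives $\Gamma\le\kappa$.

For the hinge loss, the pooled objective has a minimizer in $\{g\le1\}$. Its Lipschitz constant on that set has polynomial bit length. The ellipsoid method therefore reaches additive error $\epsilon\nu_0$ in polynomial time, and $\epsilon\nu_0\le\epsilon F^*$ by (5). ∎

#### A.1.2 Proof of Theorem 1

**Running time.** The partition in step 1 exists because $n^{-C}/C\le\psi(k/n)\le1$. It can be computed from approximations of these values with relative error $\epsilon/10$. The $\zeta_j$ are found by bisection.

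With $G$ intervals, each $\nu$ gives at most $2^{G+N}=(n/\epsilon)^{O(1/\epsilon)}$ profiles, and there are polynomially many values of $\nu$. Problem (6) is a rational linear or convex quadratic program, so it can be solved exactly in polynomial time [25].

In step 5, let $w\ne0$. By (3) and (5), an optimal $t$ satisfies $g(tw)\le1$ and $l(t\max_i(Dw)_i)\le Cn^C$. These inequalities define an interval on which $t\mapsto F(tw)$ is convex. Its length and the Lipschitz constant on it are at most exponential in a polynomial of the input length. Step 5 thus takes polynomial time.

**Accuracy.** Let $w^*$ minimize $F$. Since $0$ is a candidate, we may assume $w^*\ne0$. By (5), one of the values tried satisfies $F^*\le\nu\le2F^*$.

Let $z^*$ list the entries of $Dw^*$ in nonincreasing order. Form $z'$ by replacing each entry of $z^*$ with the first entry of its interval. For any $s$, this replacement leaves the number of losses above $s$ at zero if it was zero. Otherwise it rounds that number up to the end of its interval. By (2),

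$$
\Omega(z')\le(1+\epsilon)\,\Omega(z^*).
$$

By (3), every entry satisfies $l(z'_k)\le F^*/\psi(1/n)\le\ell_N$. Let $j$ be the least index with $l(z'_k)\le\ell_j$, and put $\bar z_k=\zeta_j$. Then $\bar z$ is a profile, and $\bar z\ge z'\ge z^*$. Treating $j\ge1$ and $j=0$ separately gives

$$
l(\bar z_k)\le(1+\epsilon)^2\,l(z'_k)+\epsilon(1+\epsilon)\nu.
$$

Consequently,

$$
\Omega(\bar z)+g(w^*)\le\big[(1+\epsilon)^3+2\epsilon(1+\epsilon)\big]F^*\le(1+\epsilon)^5F^*.
$$

For this profile, $w^*$ together with a permutation matrix is feasible in (6). The solution $(w,P)$ therefore has $g(w)\le c:=g(w^*)$, where $c>0$. By the monotonicity of $\Omega$ and (4),

$$
\min_{t\ge0}F(tw)\le\min_{t\ge0}\{\Omega(tP\bar z)+ct^p\}\le\Gamma\,(\Omega(\bar z)+c)\le(1+\epsilon)^5\,\Gamma F^*.
$$

Steps 5 and 6 add at most $\epsilon F^*$, which proves the claim. ∎

#### A.1.3 Proof of Theorem 2

**Upper bound.** For a permutation $\pi$, define the convex function $f_\pi(z)=\sum_i\sigma_i l(z_{\pi(i)})$, and put $\Omega^\uparrow=\max_\pi f_\pi$. By the rearrangement inequality, $\Omega^\uparrow$ is the rank-based loss with sorted weights. Any $k$ weights sum to at most $\psi^\uparrow(k/n)$, so (2) gives $\Omega^\uparrow\le\kappa^\uparrow\Omega$.

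The Clarke subdifferential is the convex hull of the limits of gradients at nearby points, and any null set of points may be excluded [26, Theorem 2.5.1]. Exclude the points with tied entries or with an entry at which $l$ is not differentiable. Each remaining limit $\xi$ at $z$ is a subgradient of some $f_\pi$ with $f_\pi(z)=\Omega(z)$. Therefore

$$
\Omega(z)+\langle\xi,z'-z\rangle\le\Omega^\uparrow(z')\qquad\text{for all }z'.
$$

This inequality is preserved by convex combinations, so it holds for every $\xi\in\partial\Omega(z)$. Apply it with $\xi=-\lambda$, $z=Dw$ and $z'=Dw^*$. Adding $g(w)+\langle D^\top\lambda,w^*-w\rangle\le g(w^*)$ gives

$$
F(w)\le\Omega^\uparrow(Dw^*)+g(w^*)\le\kappa^\uparrow F^*.
$$

**Tightness.** Let $0<\alpha<\kappa^\uparrow$, and choose a rational $u$ with $\psi^\uparrow(u)>\alpha\psi(u)$. The step functions with values $n\sigma_i$ converge to $\sigma$ in $L^1$. Hence, for a suitable $n$, there is a set $A$ of $un$ indices with

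$$
h:=\sum_{i\in A}\sigma_i>\alpha\psi(u).
$$

For $\Lambda>0$ and $0<\delta<\min\{1,\mu\}$, define

$$
D_{i1}=\Lambda\Big(\frac{\mathbf 1_A(i)}{h}-1\Big),\qquad
D_{i2}=\frac in-\sum_j\sigma_j\frac jn-\delta.
$$

Then $\sum_i\sigma_iD_{i1}=0$ and $\sum_i\sigma_iD_{i2}=-\delta$.

At $w^\circ=(0,\delta/(2\mu))$, the entries of $Dw^\circ$ are strictly increasing and exceed $-1$. In a neighborhood of $w^\circ$ we therefore have

$$
F(w)=1-\delta w_2+\mu\|w\|_2^2.
$$

Thus $w^\circ$ is a strict local minimizer and a KKT point, with value $1-\delta^2/(4\mu)$. On the other hand,

$$
F^*\le F(1/\Lambda,0)=\frac{\psi(u)}h+\frac{\mu}{\Lambda^2}.
$$

The ratio exceeds $\alpha$ for small $\delta$ and large $\Lambda$. ∎

### A.2 Proofs for the Threshold in Section 4

Let $\omega(\eta)=\max\{|\psi(u)-\psi(u')|:|u-u'|\le\eta\}$. Since $\psi$ is continuous, $\omega(\eta)\to0$ as $\eta\to0$.

**Lemma 2.** *Let $L,L'$ be nonnegative random variables on one probability space, and let $\gamma\ge0$. If $L'\le B$ and $\mathbb P(L<L'-\gamma)\le\eta$, then*

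$$
R(L)\ge R(L')-\gamma-B\,\omega(\eta).
$$

*Proof.* For every $s$, we have $\mathbb P(L>s)\ge\mathbb P(L'>s+\gamma)-\eta$. Applying $\psi$ and integrating over $[0,B]$ gives

$$
R(L)\ge\int_0^B\psi\big(\mathbb P(L'>s+\gamma)\big)\,ds-B\,\omega(\eta).
$$

The integral is at least $R(L')-\gamma$, because $\psi\le1$ and $L'\le B$. ∎

#### A.2.1 Proof of Lemma 1

**Constants.** Choose the following in order. None depends on the Label Cover instance.

1. Put $K=\max\{1,\|z\|_\infty\}$ and $B=\max\{l(K),\ (l(0)+\epsilon)/\psi(1/m)\}$.
2. Choose $\eta\le1/5$, the reciprocal of an integer, with $B\,\omega(5\eta)\le\epsilon/2$.
3. Choose $T>0$ with $\psi(\eta)\,l(T)\ge l(0)$.
4. Choose $\delta\in(0,1)$ with $l(a-\delta)\ge l(a)-\epsilon/2$ for all $|a|\le TK$.
5. Put
$$
\theta=\frac{\eta\delta^2}{4K^2(T+1)},\qquad s_0=\frac{\eta\theta}{3(T+1)},
$$
and let $q$ be the alphabet size for $s_0$.
6. Put $\beta=\theta/(3(2q+1)K)$. Choose a positive integer $M$ with
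$$
\psi\Big(\frac{\eta^2}{3q+2}\Big)\,l(M\beta)\ge l(0).
$$

The choices of $T$ and $M$ are possible because $\psi>0$ on $(0,1]$ and $l(a)\to\infty$ as $a\to\infty$.

**Construction.** The variables are $x_0$ and $x_{v,a}$, for $v\in V\cup V'$ and $a\in[q]$. We describe a uniformly random row of $D$ as a random linear form.

- *Scale row*, with probability $\eta$: the form $x_0$.
- *Constraint row*, with probability $\eta$: choose a uniform edge $e=(v,v')$. Output $M$ times a uniform choice among the $3q+2$ forms
$$
-x_{v,a},\qquad \pm\Big(\sum_a x_{v,a}-x_0\Big),\qquad \pm\Big(x_{v',b}-\sum_{a:\,\pi_e(a)=b}x_{v,a}\Big). \tag{7}
$$
- *Test row*, with probability $1-2\eta$: choose a uniform edge $(v,v')$ and an independent uniform $I\in[m]$. Given $I$, draw $J_1,\dots,J_q$ independently with $\mathbb P(J_a=j\mid I)=P_{Ij}$. Output
$$
\sum_a z_{J_a}x_{v,a}.
$$

All these probabilities have a common denominator $n=O(|E|)$. Listing each form with the appropriate multiplicity constructs $D$ deterministically in polynomial time.

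For a given $x$, let $Z$ be the value of a random row, so that $\Omega(Dx)=R(l(Z))$.

**YES case.** Take a satisfying labeling $(a_v)$, and set $x_0=1$ and $x_{v,a}=\mathbf 1\{a=a_v\}$. All forms in (7) are nonpositive, and a test row has value $z_{J_{a_v}}$. Hence $l(Z)\le B$.

The index $J_{a_v}$ is uniform on $[m]$, because $P$ is doubly stochastic. We can therefore couple $Z$ with a uniformly random entry of $z$ so that they differ with probability at most $2\eta$. Lemma 2, with $L'=l(Z)$ and $\gamma=0$, gives $\Omega(Dx)\le\Omega(z)+\epsilon$.

**NO case.** We may assume $\Omega(Dx)<l(0)$.

*Step 1: most constraints nearly hold.* By (3) and the choice of $T$, the scale rows force $x_0<T$. Thus $t=\max\{x_0,0\}\le T$.

Call an edge *good* if all its forms in (7) are at most $\beta$. If a fraction $\eta$ or more of the edges were not good, at least a fraction $\eta^2/(3q+2)$ of all rows would exceed $M\beta$. By (3), this would give $\Omega(Dx)\ge l(0)$. Hence at most a fraction $\eta$ of the edges are not good.

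For a good edge $e=(v,v')$, put $\xi_a=\max\{x_{v,a},0\}$. Then $|\xi_a-x_{v,a}|\le\beta$, and

$$
\Big|\sum_a\xi_a-t\Big|\le(q+1)\beta,\qquad
\Big|x_{v',b}-\sum_{a:\,\pi_e(a)=b}\xi_a\Big|\le(q+1)\beta\le\frac\theta3. \tag{8}
$$

The first bound holds with $x_0$ in place of $t$ by (7), and then with $t$ because $\sum_a\xi_a\ge0$. In particular, $\sum_a\xi_a\le T+1$.

*Step 2: few good edges have a large coordinate.* Call a good edge *heavy* if $\max_a\xi_a\ge\theta$, and *light* otherwise. Label each $v\in V$ by an index $a_v$ maximizing $x_{v,a}$. Label each $v'\in V'$ by a uniform element of

$$
S_{v'}=\{b:x_{v',b}\ge2\theta/3\},
$$

or arbitrarily if this set is empty.

On a heavy edge, (8) implies $\pi_e(a_v)\in S_{v'}$. It also implies that each $b\in S_{v'}$ has $\sum_{\pi_e(a)=b}\xi_a\ge\theta/3$, so $|S_{v'}|\le3(T+1)/\theta$. Each heavy edge is therefore satisfied with probability at least $\theta/(3(T+1))=s_0/\eta$. Since no labeling satisfies more than a fraction $s_0$ of the edges, at most a fraction $\eta$ of the edges are heavy.

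*Step 3: light edges average the scores.* Condition on a test row, a light edge and $I=i$. The variable $W=\sum_a\xi_a z_{J_a}$ has mean $(Pz)_i\sum_a\xi_a$, and

$$
\operatorname{Var}W\le K^2\sum_a\xi_a^2\le K^2\theta(T+1)=\frac{\eta\delta^2}4.
$$

By Chebyshev's inequality, $|W-\mathbb EW|\le\delta/2$ with probability at least $1-\eta$. Moreover, by (8),

$$
|Z-W|+|\mathbb EW-t(Pz)_i|\le(2q+1)\beta K=\frac\theta3\le\frac\delta2.
$$

Thus $Z\ge t(Pz)_i-\delta$ with conditional probability at least $1-\eta$.

*Step 4: comparing the risks.* On scale and constraint rows, draw an independent uniform $I$ as well, so that $I$ is uniform overall. The preceding steps give

$$
\mathbb P\big(Z<t(Pz)_I-\delta\big)\le5\eta.
$$

Apply Lemma 2 with $L=l(Z)$, $L'=\min\{l(t(Pz)_I),B\}$ and $\gamma=\epsilon/2$. By the choices of $\delta$ and $\eta$,

$$
\Omega(Dx)\ge R(L')-\epsilon.
$$

If the truncation at $B$ is never active, then $R(L')=\Omega(tPz)$. Otherwise $L'=B$ with probability at least $1/m$, and $R(L')\ge B\,\psi(1/m)\ge l(0)+\epsilon$. The claimed bound follows in both cases. ∎

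#### A.2.2 Proof of Theorem 3

**Case 1: $\psi>0$ on $(0,1]$.** The minimum in (4) is attained at some $t\le(l(0)/c)^{1/p}$, so the ratio in (4) is continuous in $(z,P,c)$. Rational matrices are dense in $\mathcal B_m$. We can therefore choose rational $z$, $P$ and $r>0$ such that, with $c=\mu r^p$,

$$
A:=\min_{t\ge0}\{\Omega(tPz)+ct^p\}>\alpha\,(\Omega(z)+c).
$$

Note that $A\le l(0)$. Choose $\epsilon>0$ with $A-\epsilon>\alpha(\Omega(z)+c+2\epsilon)$, and apply Lemma 1. Let $d$ be the number of columns, and take an integer $\Lambda\ge\max\{1,\mu d/\epsilon\}$. Rescale the columns through the substitution

$$
x_0=w_0/r,\qquad x_{v,a}=\Lambda w_{v,a}.
$$

In the YES case, the $0/1$ vector of Lemma 1 has regularization cost at most $c+\epsilon$. Hence $F^*\le\Omega(z)+c+2\epsilon$.

In the NO case, $g(w)\ge c|x_0|^p\ge ct^p$. Every $w$ therefore satisfies

$$
F(w)\ge\min\{l(0),\ \Omega(tPz)+ct^p-\epsilon\}\ge A-\epsilon.
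$$

The two bounds differ by a factor larger than $\alpha$.

**Case 2: $u_0=\max\{u:\psi(u)=0\}>0$.** Here every constant factor is hard, as a consequence of the following known theorem [9, 10]. For every $\delta>0$, given labeled rational points, it is NP-hard to distinguish whether some halfspace is correct on at least a fraction $1-\delta$ of them, or every halfspace is correct on at most a fraction $1/2+\delta$.

Since $u_0<1$, we can choose a rational $\rho\in(0,u_0)$ with $u_1:=\rho+(1-\rho)/3>u_0$. Take $\delta=\min\{1/6,\ u_0-\rho\}$. Append a constant feature to the points and form $D$. Replicate the rows and add zero rows so that the latter make up a fraction $\rho$.

In the second alternative, every $w$ leaves at least a fraction $u_1$ of the entries of $Dw$ nonnegative. By (3), $F^*\ge\psi(u_1)\,l(0)>0$, and this remains true after scaling $D$.

In the first alternative, some $w$ makes all but a fraction $\rho+\delta\le u_0$ of the entries at most $-1$. As a solution of rational linear inequalities, $w$ can be taken with polynomial bit length. Given $\epsilon>0$, fix $s>0$ with $l(-s)\le\epsilon$. By (2), $\Omega(sDw)\le\epsilon$. Now multiply $D$ by a sufficiently large integer $\Lambda$ of polynomial bit length. The point $sw/\Lambda$ has regularization cost at most $\epsilon$, so $F^*\le2\epsilon$. Since $\epsilon$ is arbitrary, every constant factor is hard. ∎

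#### A.2.3 Proof of Theorem 4

**Parts (a)–(c).** By Proposition 1, $1\le\Gamma\le\kappa$. It remains to prove the lower bounds when $\kappa>1$.

Fix $r$ with $1/\kappa<r<1$. The concave majorant is the supremum of the chords of $\psi$, and $\psi$ is continuous. Hence there are rationals $0\le a\le u\le b\le1$, with $a<b$, such that

$$
\psi(u)<rh,\qquad h:=(1-\vartheta)\psi(a)+\vartheta\psi(b),\qquad\vartheta:=\frac{u-a}{b-a}.
$$

Let $m$ be a common denominator of $a$, $u$ and $b$. Let $\chi\in\{0,1\}^m$ have ones in its first $um$ positions. Let $P$ average positions $am+1,\dots,bm$ and fix the others. Then $P\chi$ takes the values $1,\vartheta,0$ on fractions $a,\ b-a,\ 1-b$ of its entries, so $\sum_i\sigma_i(P\chi)_{[i]}=h$.

For $s>0$, set $z=s(\chi/h-\mathbf 1)$. Then $\sum_i\sigma_i(Pz)_{[i]}=0$, and Jensen's inequality gives $\Omega(tPz)\ge l(0)$ for all $t\ge0$. Letting $c\to0$ in (4) yields

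$$
\Gamma\ge\frac{l(0)}{\phi(s)},\qquad
\phi(s):=\Omega(z)=\psi(u)\,l\Big(\frac sh-s\Big)+(1-\psi(u))\,l(-s).
$$

For each of the three losses, $\phi(0)=l(0)$ and $\phi'(0)=l'(0)\,(\psi(u)/h-1)<0$. Hence $\Gamma>1$, which proves (a).

For the hinge loss, $\phi(1)=\psi(u)/h<r$. Letting $r\downarrow1/\kappa$ proves (b).

The logistic loss is $1$-Lipschitz, so $\phi(s)\le l(-s)+rs$. For $r<1/2$ and $s=\log((1-r)/r)$, the right side equals $H(r)$. Letting $r\downarrow1/\kappa$ proves (c).

**Part (d), lower bound.** Write $C_k=e^{k-1}/k$. The weight of the $j$-th largest of $m$ losses is $\tau_j=(j/m)^k-((j-1)/m)^k$, which increases with $j$. Let $G$ be the geometric mean of the $\tau_j$, and put $z_j=\log(G/\tau_j)$.

The vector $z$ is decreasing and sums to zero. Averaging all its entries gives $Pz=0$, so the numerator of (4) equals $1$. Since $m\tau_j\le k(j/m)^{k-1}$,

$$
\Omega(z)=mG\le k\Big(\frac{m!}{m^m}\Big)^{(k-1)/m}\longrightarrow ke^{1-k}\qquad(m\to\infty).
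$$

Letting $c\to0$ gives $\Gamma\ge C_k$.

**Part (d), upper bound.** Since $C_k\ge1$, it suffices to show $\Omega(Pz)\le C_k\Omega(z)$ for all $z$ and $P$. Assume $z$ is nonincreasing. The nonincreasing rearrangement of $Pz$ lies in the polytope

$$
Q=\Big\{v:\ v_1\ge\dots\ge v_m,\quad S_j:=\sum_{i\le j}(z_i-v_i)\ge0\ \text{ for all } j,\quad S_m=0\Big\}.
$$

The function $\Omega$ is convex on $Q$, so it attains its maximum at a vertex $v$. Each vertex is obtained by averaging $z$ over consecutive blocks. This fact is known (compare [27]), and we include the short argument.

Split $v$ into maximal constant blocks, and consider two consecutive blocks $(j_0,j_1]$ and $(j_1,j_2]$. The sequence $S_j$, with $S_0=0$, is nonnegative and concave on each of $[j_0,j_1]$ and $[j_1,j_2]$. If $S_{j_1}>0$, it is therefore positive for all $j_0<j<j_2$. We could then add $\varepsilon/(j_1-j_0)$ on the first block and subtract $\varepsilon/(j_2-j_1)$ on the second, for small $\varepsilon$ of either sign, without leaving $Q$. This is impossible at a vertex. Thus $S_j$ vanishes at every block boundary, as claimed.

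Now fix a block $(j_0,j_1]$. Let $U_0$ be uniform on $(0,1]$, and put

$$
U=\frac{j_0+(j_1-j_0)U_0}{m},\qquad Z=z_{\lceil mU\rceil}.
$$

Up to the common factor $k(j_1-j_0)/m$, the block contributes $\mathbb E[U^{k-1}]\,e^{\mathbb EZ}$ to $\Omega(v)$ and $\mathbb E[U^{k-1}e^Z]$ to $\Omega(z)$. By Jensen's inequality, the latter is at least $e^{(k-1)\mathbb E\log U+\mathbb EZ}$. The ratio of the two contributions is therefore at most $\mathbb Ee^{(k-1)A}$, where $A=\log U-\mathbb E\log U$.

Put $A'=\log U_0+1-A$, which has mean zero. Both $A$ and $A'$ are nondecreasing functions of $U_0$, the latter because $U_0/U$ is nondecreasing. Nondecreasing functions of one random variable have nonnegative covariance, so $\mathbb E[e^{(k-1)A}A']\ge0$. Hence

$$
C_k=\mathbb Ee^{(k-1)(A+A')}\ge\mathbb E\big[e^{(k-1)A}\big(1+(k-1)A'\big)\big]\ge\mathbb Ee^{(k-1)A}.
$$

Summing over the blocks gives $\Omega(Pz)\le\Omega(v)\le C_k\Omega(z)$.

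**The threshold.** Under Assumption 2, Theorems 1 and 3 show that the threshold is $\Gamma$. If Assumption 2 fails, then $\kappa=\infty$. For the hinge and logistic losses, parts (b) and (c) then give $\Gamma=\infty$, and Theorem 3 shows that every constant factor is hard. ∎
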